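# DEMOGRAPHIC PARITY FROM SLICED WASSERSTEIN DISTANCES BY ONE GAUSSIAN SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Fair Representation Learning Beyond Euclidean Geometry* shows that a Cartan–Hadamard Sliced-Wasserstein (CHSW) regularizer bounds the demographic parity violation of a thresholded classifier on pullback Euclidean manifolds. Its proof rests on Bonnotte's inequality, which recovers the full Wasserstein distance from its slices. We give a short, self-contained proof that needs no such inequality. Adding Gaussian noise to the representation rarely changes the decision, and the noisy group densities are uniformly close because a Gaussian is an average of cosines. These two observations give the theorem for every dimension $d$ and every order $p\ge1$, with an explicit constant that is at most any admissible value of the original one. They also raise the exponent of the regularizer from $\frac{1}{2(d+1)p^2}$ to $\frac{1}{(d+2)p}$.

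## 1 INTRODUCTION

A classifier satisfies demographic parity when it accepts every demographic group at the same rate. Fair representation learning pursues this goal by training an encoder under which the groups have similar distributions (Zemel et al., 2013; Madras et al., 2018). Sliced distances are convenient training penalties because they compare only one-dimensional projections. Anonymous (2026), cited below as [FRL], shows that such a penalty controls the decisions of a classifier. The main guarantee, Theorem 4.4 of that paper, treats thresholded scores on pullback Euclidean manifolds. Its companion, Theorem 4.5, treats averaged scores on all Hadamard manifolds.

However, the proof of the main guarantee smooths twice. It first replaces the threshold by a ramp and optimizes the width, which bounds the violation by a multiple of $\sqrt{W_1}$. It then cites a comparison between full and sliced Wasserstein distances. The proof of that comparison requires a second smoothing, a Fourier estimate and a second optimization.

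We smooth once, by adding noise of scale $\sigma$ to the representation. This changes each acceptance rate by $O(\sigma)$. It also makes the group densities agree up to $O(\sigma^{-d-1})$ times the sliced distance, so balancing the two errors gives the exponent $1/(d+2)$. Since no square root is lost, this crude estimate is already enough: $d+2\le 2(d+1)$.

**Contributions.** **(1)** We prove the main theorem of [FRL] without a Wasserstein comparison inequality, Kantorovich duality, Plancherel's theorem or Radon inversion. The only Fourier fact used is the characteristic function of a Gaussian. **(2)** We obtain a better exponent and an explicit constant under the same assumptions, and we check that the original inequality follows with its stated constant. **(3)** For completeness, we include the short proof of the companion theorem, following the original argument.

## 2 RELATED WORK

**Comparisons between full and sliced distances.** The inequality used in [FRL] is due to Bonnotte (2013), and was carried over to pullback Euclidean manifolds by Bonet et al. (2025, Proposition 28). Bonnotte obtains the exponent $1/(d+1)$ by Fourier analysis of a mollified Kantorovich potential. Carlier et al. (2025) obtain the sharp exponent $1/d$ for $p=1$, and Letrouit & Mérigot (2026) treat measures with bounded moments. Bobkov & Götze (2024) handle the max-sliced distance using duality, truncation, smoothing and Plancherel's theorem.

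The closest recent work is Zighem (2026), who finds the sharp exponents for all $p$. He bounds the $L^1$ distance between smoothed measures by a ridge decomposition (Lemma 3.4) or, for $p\ge2$, by Plancherel's theorem (Remark 3.5). He then builds a multiscale coupling. For $p,d\ge2$, inserting his Remark 3.6 into the argument of [FRL] also gives our exponent, with an unspecified constant. All these works bound a transport cost in $\mathbb R^d$. Our proof omits that step and needs only a pointwise density bound at one scale.

**Smoothing methods.** Our ingredients are classical. Comparing measures on a set by smoothing them and paying for the mass near its boundary is standard in normal approximation (Bhattacharya & Ranga Rao, 1976). Writing a Gaussian as an average of cosines underlies random Fourier features (Rahimi & Recht, 2007). Bounding the mean of a cosine through a projected $W_1$ distance appears in Bonnotte's argument and in Bobkov & Götze (2024, Lemma 4.2). In fair learning, Gitiaux & Rangwala (2020) add Gaussian noise to representations in order to certify parity. Here the noise appears only in the proof. Our contribution is to apply these tools directly to the decision region.

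## 3 PRELIMINARIES

We recall the setting of [FRL] and fix notation.

### 3.1 PROBLEM FORMULATION

Each group $s\in[A]=\{0,\dots,A-1\}$ has a representation distribution $\mu_s\in\mathcal P_p(\mathcal M)$, where $p\ge1$. For a score head $h$ on $\mathcal M$ and a threshold $\tau$, the hard and soft demographic parity violations are

$$
\Delta_{\rm DP}=\max_{s,t}\big|\mu_s(h\ge\tau)-\mu_t(h\ge\tau)\big|,
\qquad
\Delta_{\rm DP}^{\rm soft}=\max_{s,t}\Big|\int h\,d(\mu_s-\mu_t)\Big|.
$$

### 3.2 HADAMARD MANIFOLDS

A Hadamard manifold is a complete, simply connected Riemannian manifold of non-positive curvature. It is *pullback Euclidean* if its metric is induced by a diffeomorphism $\phi:\mathcal M\to\mathbb R^d$, so that $d_{\mathcal M}(z,z')=|\phi(z)-\phi(z')|$. In that case we identify $\mathcal M$ with $\mathbb R^d$ through the isometry $\phi$. We write $B_r$ for the closed Euclidean ball of radius $r$ about $0$.

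### 3.3 CARTAN–HADAMARD SLICED-WASSERSTEIN

Let $\lambda_o$ be the uniform distribution on unit tangent vectors at an origin $o$. Let $P^v:\mathcal M\to\mathbb R$ be the geodesic or horospherical projection in direction $v$, and write $\mu^v=P^v_\#\mu$. Then

$$
\mathrm{CHSW}_p^p(\mu,\nu)=\int W_p^p(\mu^v,\nu^v)\,d\lambda_o(v).
$$

In the pullback Euclidean case, $P^v(z)$ equals $\langle v,z\rangle$ up to a sign and an additive constant. Neither affects $W_p$, so there we take $P^v(z)=\langle v,z\rangle$.

For a Lipschitz function $g:\mathbb R\to\mathbb R$, integrating $|g(a)-g(b)|\le\mathrm{Lip}(g)|a-b|$ against couplings of $\mu^v$ and $\nu^v$ gives

$$
\Big|\int g(P^v(z))\,d(\mu-\nu)(z)\Big|\le \mathrm{Lip}(g)\,W_1(\mu^v,\nu^v). \tag{1}
$$

## 4 METHOD

This section states the results, and Appendix A proves them. Theorems 4.4 and 4.5 carry the same numbers as their counterparts in [FRL].

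### 4.1 THE CHSW BARYCENTER REGULARIZER

For weights $\pi_s>0$ with sum one and minimum $\pi_{\min}$, define

$$
U_{\rm CHSW}=\inf_{\nu\in\mathcal P_p(\mathcal M)}\sum_s\pi_s\,\mathrm{CHSW}_p^p(\mu_s,\nu),
\qquad
D=\Big(\frac{2^{p-1}}{\pi_{\min}}\,U_{\rm CHSW}\Big)^{1/p}.
$$

**Lemma 4.1.** *On any Hadamard manifold, for all $s,t\in[A]$,*

$$
\mathrm{CHSW}_1(\mu_s,\mu_t)\le\mathrm{CHSW}_p(\mu_s,\mu_t)\le D .
$$

The proof, in Appendix A.1, is the triangle-inequality argument of [FRL] with a factor of two saved.

### 4.2 PULLBACK EUCLIDEAN MANIFOLDS

Let $\mathcal M$ be pullback Euclidean of dimension $d$. Throughout this subsection we make the three assumptions of [FRL]:

1. **(Lipschitz score)** $h$ is $L$-Lipschitz on $\mathcal M$.
2. **(Anti-concentration)** There is $\rho>0$ with $\mu_s(|h-\tau|\le\varepsilon)\le2\rho\varepsilon$ for all $s$ and all $\varepsilon>0$.
3. **(Bounded support)** All $\mu_s$ are supported in one closed ball of radius $r>0$.

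After a translation, this ball is $B_r$. We take $L>0$, since otherwise $\Delta_{\rm DP}=0$. Put

$$
w=\max_{s,t}\mathrm{CHSW}_1(\mu_s,\mu_t),\qquad K=16\rho Lr .
$$

The following lemma is the core of the proof.

**Lemma 4.2 (Gaussian smoothing).** *For every $\sigma>0$,*

$$
\Delta_{\rm DP}\le 4\rho L\sqrt d\,\sigma+\frac{\mathrm{vol}(B_{2r})}{(2\pi\sigma^2)^{d/2}}\cdot\frac{\sqrt d}{\sigma}\,w. \tag{2}
$$

It is proved in Appendix A.2. One choice of $\sigma$, made in Appendix A.3, gives an explicit bound.

**Proposition 4.3.** *We have $\Delta_{\rm DP}\le K/8$ and*

$$
\Delta_{\rm DP}^{\,d+2}\le K^{d+1}\,\frac{\sqrt d\,w}{r}. \tag{3}
$$

Since $w\le D$, this bounds $\Delta_{\rm DP}$ by an explicit multiple of $U_{\rm CHSW}^{1/((d+2)p)}$. For $p=2$ and $d=16$, the exponent is $1/36$, compared with $1/136$ in [FRL]. The original statement follows by weakening the exponent.

**Theorem 4.4 (Hard demographic parity).** *Under Assumptions 1–3,*

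$$
\Delta_{\rm DP}\le2\sqrt{2\rho L}\;C^{\frac1{2p}}\Big(\frac{2^p}{\pi_{\min}}\,U_{\rm CHSW}\Big)^{\frac1{2(d+1)p^2}} \tag{4}
$$

*holds for every*

$$
C\ge C_*:=(2r)^{\,p-\frac1{d+1}}\;d^{\frac1{2p(d+1)}}.
$$

*In particular, it holds for the constant used in [FRL], namely any $C_{d,p,r}$ such that*

$$
W_p^p(\mu,\nu)\le C_{d,p,r}\,\mathrm{CHSW}_p(\mu,\nu)^{\frac1{d+1}}\qquad\text{for all }\mu,\nu\in\mathcal P_p(B_r). \tag{5}
$$

The deduction is in Appendix A.4. The proof of (4) does not use (5). We quote (5) only to identify the original constant, and testing it on two point masses shows that $C_{d,p,r}\ge C_*$.

### 4.3 ALL HADAMARD MANIFOLDS

When the score head is itself an average over slices, no smoothing is needed.

**Theorem 4.5 (Soft demographic parity).** *Let $\mathcal M$ be a Hadamard manifold and let $h(z)=\int g_v(P^v(z))\,d\lambda_o(v)$, with $(v,a)\mapsto g_v(a)$ measurable. Suppose that, for almost every $v$, the projection $P^v$ is 1-Lipschitz with $P^v(o)=0$, and that $\mathrm{Lip}(g_v)\le L_{\rm slice}$ and $|g_v(a)|\le C_0+L_{\rm slice}|a|$. Then, for all $s,t$,*

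$$
\Big|\int h\,d(\mu_s-\mu_t)\Big|\le L_{\rm slice}\,\mathrm{CHSW}_p(\mu_s,\mu_t),
$$

*and hence $\Delta_{\rm DP}^{\rm soft}\le L_{\rm slice}D\le2L_{\rm slice}\,U_{\rm CHSW}^{1/p}\,\pi_{\min}^{-1/p}$.*

The proof is in Appendix A.5.

## 5 CONCLUSIONS

The demographic parity guarantee for CHSW regularization does not require recovering a transport distance from its slices. Anti-concentration makes the decision stable under noise, and the sliced distance controls the noisy densities pointwise. Together these give the original theorem, with an explicit constant and a better exponent.

## A METHODOLOGY DETAILS

### A.1 PROOF OF LEMMA 4.1

The first inequality follows from $W_1\le W_p$ and Jensen's inequality. For the second, let $s\ne t$ and $\nu\in\mathcal P_p(\mathcal M)$. The triangle inequality on each slice and convexity give

$$
W_p^p(\mu_s^v,\mu_t^v)\le2^{p-1}\big(W_p^p(\mu_s^v,\nu^v)+W_p^p(\mu_t^v,\nu^v)\big)\le\frac{2^{p-1}}{\pi_{\min}}\sum_{a\in[A]}\pi_aW_p^p(\mu_a^v,\nu^v).
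$$

Integrate over $v$ and take the infimum over $\nu$. $\square$

One may instead minimize over the reference measure separately on each slice. All our results therefore also hold for the training surrogate $\widetilde U_{\rm CHSW}$ of [FRL, Appendix D.2].

### A.2 PROOF OF LEMMA 4.2

Of the two decision regions $\{h\ge\tau\}$ and $\{h<\tau\}$, let $E$ be the one that does not contain $0$. Put $F=E\cap B_{2r}$, so that $\Delta_{\rm DP}=\max_{s,t}|\mu_s(F)-\mu_t(F)|$. For $z\in E$, the threshold lies between $h(0)$ and $h(z)$. Hence

$$
|h(z)-\tau|\le Lr\qquad\text{for }z\in E\cap B_r. \tag{6}
$$

Let $Z_s\sim\mu_s$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^d$. Note that $\mathbb E|\xi|\le\sqrt d$.

**Noise rarely changes the decision.** Suppose that $z\in B_r$ and $L|n|<|h(z)-\tau|$. Then $z$ and $z+n$ lie in the same decision region. If this region is $E$, then (6) gives $|n|<r$, so both points lie in $F$. Otherwise neither does. Applying Assumption 2 conditionally on $\xi$, we obtain

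$$
\big|\mathbb P(Z_s+\sigma\xi\in F)-\mu_s(F)\big|\le\mathbb P\big(|h(Z_s)-\tau|\le L\sigma|\xi|\big)\le2\rho L\sqrt d\,\sigma. \tag{7}
$$

**The noisy densities are uniformly close.** Since $e^{-|x|^2/2}=\mathbb E\cos\langle\xi,x\rangle$, the density of $Z_s+\sigma\xi$ is

$$
q_s(y)=\frac1{(2\pi\sigma^2)^{d/2}}\;\mathbb E\int\cos\frac{\langle\xi,z-y\rangle}{\sigma}\,d\mu_s(z).
$$

For fixed $\xi$ and $y$, the integrand is a $(|\xi|/\sigma)$-Lipschitz function of $\langle v,z\rangle$, where $v=\xi/|\xi|$. The direction $v$ is uniform and independent of $|\xi|$. So (1) gives, for every $y$,

$$
|q_s(y)-q_t(y)|\le\frac{\mathbb E\big[\,|\xi|\,W_1(\mu_s^v,\mu_t^v)\big]}{(2\pi\sigma^2)^{d/2}\,\sigma}\le\frac{\sqrt d\,w}{(2\pi\sigma^2)^{d/2}\,\sigma}. \tag{8}
$$

Integrate (8) over $F\subseteq B_{2r}$ and add (7) for the two groups $s$ and $t$. This proves (2). $\square$

### A.3 PROOF OF PROPOSITION 4.3

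By (6) and Assumption 2, every $\mu_s(F)$ lies in $[0,2\rho Lr]$. Thus $\Delta_{\rm DP}\le K/8$.

Stirling's lower bound $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/e)^x$, valid for all $x>0$, gives

$$
\mathrm{vol}(B_{2r})=\frac{\pi^{d/2}(2r)^d}{\Gamma(d/2+1)}\le\frac{(2r)^d}{\sqrt{\pi d}}\Big(\frac{2\pi e}{d}\Big)^{d/2}.
$$

Substituting $\sigma=2ru\sqrt{e/d}$ in (2) therefore yields, for every $u>0$,

$$
\Delta_{\rm DP}\le\frac{\sqrt e}{2}\,Ku+\frac{1}{2\sqrt{\pi e}}\cdot\frac{\sqrt d\,w}{r\,u^{d+1}}.
$$

We may assume $\Delta_{\rm DP}>0$. Taking $u=\Delta_{\rm DP}/K$ and rearranging gives

$$
(2-\sqrt e)\sqrt{\pi e}\;\Delta_{\rm DP}^{\,d+2}\le K^{d+1}\,\frac{\sqrt d\,w}{r}.
$$

The numerical factor on the left exceeds $0.35\cdot2.9>1$, which proves (3). $\square$

### A.4 PROOF OF THEOREM 4.4

**Weakening the exponent.** Put $x=(\Delta_{\rm DP}^2/K)^{d+1}$ and $b=2\sqrt d$. Since $\Delta_{\rm DP}\le1$ and $w\le D$, the two bounds of Proposition 4.3 give

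$$
x\le 8^{-(d+1)}\le\frac1b,\qquad x\le\frac{\Delta_{\rm DP}^{\,d+2}}{K^{d+1}}\le b\,\frac{D}{2r}.
$$

As $x\le1$ and $p^2\ge2p-1$, it follows that

$$
x^{p^2}\le x^{p-1}\,x^{p}\le b\Big(\frac D{2r}\Big)^p .
$$

Taking the $(d+1)p^2$-th root,

$$
\Delta_{\rm DP}^2\le16\rho Lr\,\Big(\frac{\sqrt d}{(2r)^p}\cdot2D^p\Big)^{\frac1{(d+1)p^2}}=8\rho L\;C_*^{1/p}\,(2D^p)^{\frac1{(d+1)p^2}}.
$$

Since $2D^p=2^pU_{\rm CHSW}/\pi_{\min}$, this is (4) for $C=C_*$. It then holds for every larger $C$.

**Comparing with the original constant.** Let $C_{d,p,r}$ satisfy (5), and let $\mu,\nu$ be the point masses at $\pm re_1$. Then $W_p(\mu,\nu)=2r$. For $v$ uniform on the unit sphere,

$$
\mathbb E|v_1|^p\le\mathbb E|v_1|\le(\mathbb E v_1^2)^{1/2}=d^{-1/2},
$$

so $\mathrm{CHSW}_p(\mu,\nu)\le2r\,d^{-1/(2p)}$. Hence (5) forces

$$
(2r)^p\le C_{d,p,r}\big(2r\,d^{-1/(2p)}\big)^{\frac1{d+1}},
$$

which says exactly that $C_{d,p,r}\ge C_*$. $\square$

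### A.5 PROOF OF THEOREM 4.5

The bound $|g_v(P^v(z))|\le C_0+L_{\rm slice}\,d_{\mathcal M}(z,o)$ and the finite first moments of the $\mu_s$ justify Fubini's theorem. Applying (1) on each slice gives

$$
\Big|\int h\,d(\mu_s-\mu_t)\Big|\le L_{\rm slice}\int W_1(\mu_s^v,\mu_t^v)\,d\lambda_o(v)=L_{\rm slice}\,\mathrm{CHSW}_1(\mu_s,\mu_t).
$$

Both claims now follow from Lemma 4.1. $\square$

## B LIMITATIONS

We chose the density bound (8) for its simplicity and do not claim that the exponent $1/(d+2)$ is optimal. The argument uses Euclidean translations and Gaussian noise. As in [FRL], the hard guarantee is therefore confined to pullback Euclidean manifolds, and on curved Hadamard manifolds we prove only the soft guarantee.
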